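\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\V}{\mathcal V}
\newcommand{\E}{\mathbb E}
\newcommand{\one}[1]{\mathbf 1_{\{#1\}}}
\newcommand{\Sh}{\operatorname{Sh}}
\newcommand{\SM}[1]{\textnormal{(SM$_{#1}$)}}

\title{How Many Roads Not Taken?\\ Thresholds for Counterfactual Fair Credit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A creator can reach a result by any of $m\ge2$ constructions, and the value of the one she picks is shared among the contributors. Doron-Arad and Mossel showed that if the shares are nonnegative and satisfy efficiency, nullity, and submodularity on all monotone value functions, then her self-interest can destroy almost all of the social welfare. We determine how far submodularity can be weakened before the conflict disappears. Keeping the other assumptions, we impose submodularity of order $k$, under which credit can involve $k-2$ counterfactual constructions at a time; the original axiom is the case $k=2$. Incentive compatibility first becomes possible at $k=\Theta(\sqrt m)$, and for $3\le k=o(\sqrt m)$ the best guaranteed fraction of the optimal welfare is $(1+o(1))(k-2)^2/m$. For continuous rules, and also for anonymous rules, it first becomes possible at exactly $k=m+1$. For $3\le k\le m$, the optimal worst-case loss of an anonymous rule is a fraction $\exp(-\Theta((k-2)^2/m))$ of the welfare. All bounds are uniform in the number of players.
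\end{abstract}

A result may have a great many derivations, each indebted to different people. The law of quadratic reciprocity, for instance, has well over a hundred published proofs~\cite{Lemmermeyer2000}. An author who chooses among such derivations may prefer one in which her own part looks large to one that serves her readers better. To remove this temptation, a credit rule has to look at derivations that she did not use. Doron-Arad and Mossel~\cite{DM2026} made this precise. They proved that an efficient submodular rule ignores every unused construction, so that under nullity it guarantees no positive fraction of the optimal welfare. They also gave an incentive compatible rule that abandons submodularity and examines all the constructions together.

These two results leave open how much counterfactual information is needed. Is it enough to compare the realized construction with each alternative separately and add up the corrections? Would ten alternatives at a time suffice, or must all of them be weighed at once?

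Submodularity is a sign condition on second differences, and the same condition on $k$-th differences gives a scale on which to answer these questions. Under efficiency the condition weakens as $k$ grows, and it forces credit to be a sum of terms that each involve at most $k-2$ alternatives. We show that, with $m$ constructions, the incompatibility found in~\cite{DM2026} extends from $k=2$ up to $k=\Theta(\sqrt m)$ and no further. If the rule must be continuous, or must treat the creator like everyone else, it extends to every $k\le m$ and fails at $k=m+1$. We also find the welfare attainable below these thresholds. After reviewing earlier work and the model, we prove each impossibility together with a matching credit rule.

\subsection*{Related work}
The model and the case $k=2$ are from~\cite{DM2026}, which builds on Shapley~\cite{Shapley1953}. Submodularity with equality is the transfer axiom of Dubey~\cite{Dubey1975}. Sign conditions on higher differences were studied by Choquet~\cite{Choquet1954} and by Foldes and Hammer~\cite{FoldesHammer2005}, and vanishing higher differences define the $k$-additive capacities of Grabisch~\cite{Grabisch1997}. Those works place the conditions on a set function, whereas we place them on the map from games to credit. Alternating sums also obstruct budget balance in mechanism design~\cite{Walker1980}. Our negative results use symmetrization~\cite{MinskyPapert1969} and Markov's inequality in the manner of Nisan and Szegedy~\cite{NisanSzegedy1994}. The rates $k^2/m$ and $\exp(-\Theta(k^2/m))$ are familiar from approximate inclusion--exclusion and from polynomial approximation of OR~\cite{LinialNisan1990,KLS1996,BCWZ1999,deWolf2008}, and we use that theory. Sharing value one level at a time is an idea from airport games and serial cost sharing~\cite{LittlechildOwen1973,MoulinShenker1992}. What we add are the reductions from incentives to polynomials, and rules that match the resulting bounds on all monotone value functions. We know of no earlier bound for $k\ge3$.

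\subsection*{Model and Definitions}
We work in the model of~\cite{DM2026}. The players are $N=\{0,\ldots,n\}$, where $n\ge1$ and player $0$ is the \emph{creator}. The set $X$ of \emph{constructions} has size $m\ge2$. The set $\V$ of \emph{value functions} consists of all $v:2^N\times X\to\mathbb R_{\ge0}$ that are nondecreasing in the coalition and vanish on the empty coalition. We call the numbers $v(S,x)$ the \emph{entries} of $v$, and write
\[
W_x=v(N,x),\qquad W^*=\max_{x\in X}W_x
\]
for the \emph{welfare} of $x$ and the optimal welfare. Player $i$ is \emph{influential} if $v(S\cup\{i\},x)>v(S,x)$ for some $S$ and $x$. A \emph{credit rule} is a map $\phi:\V\times X\to\mathbb R^N_{\ge0}$, whose second argument is the \emph{realized} construction. The Shapley value $\Sh_i$ is the marginal contribution of $i$, averaged over all orders of the players.

\paragraph{Axioms.}
\emph{Efficiency} and \emph{nullity} require, for all $v\in\V$ and $r\in X$, that
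\begin{gather}
\sum_{i\in N}\phi_i(v,r)=W_r,\tag{E}\\
i\text{ is not influential for }v\implies\phi_i(v,r)=0.\tag{N}
\end{gather}
Let $\vee$ and $\wedge$ be the entrywise maximum and minimum. For $k\ge2$, a \emph{star} of size $k$ is a tuple $(u;w_1,\ldots,w_k)$ of value functions with $w_j\wedge w_l=u$ whenever $j\ne l$. It describes $k$ improvements of $u$, no two of which raise the same entry. For $I\subseteq[k]$ put $w_I=u\vee\bigvee_{j\in I}w_j$. A rule is \emph{submodular of order $k$} if, for every star of size $k$ and every $r\in X$,
\begin{equation}\tag{SM$_k$}
\sum_{I\subseteq[k]}(-1)^{k-|I|}\,\phi(w_I,r)\le0
\end{equation}
in every coordinate. For $k=2$ this reads $\phi(w_1\vee w_2,r)+\phi(w_1\wedge w_2,r)\le\phi(w_1,r)+\phi(w_2,r)$, which is the axiom (SM) of~\cite{DM2026}.

A rule is \emph{continuous} if it is continuous in the entries of $v$. It is \emph{anonymous} if permuting the players in $v$ permutes their credits in the same way. Anonymity implies the symmetry axiom (S) of~\cite{DM2026}, by which interchangeable players receive equal credit.

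\paragraph{Incentives and welfare.}
A \emph{best response} of player $i$ is a maximizer of $\phi_i(v,\cdot)$. Her \emph{welfare guarantee} is
\[
\rho_i(\phi)=\inf\bigl\{W_r/W^*:\ v\in\V,\ i\text{ is influential for }v,\ r\text{ is a best response of }i\bigr\}.
\]
The rule is \emph{incentive compatible} if every best response of an influential creator maximizes welfare, that is,
\begin{equation}\tag{IC}
\rho_0(\phi)=1.
\end{equation}
Let $\rho(k)$ be the supremum of $\rho_0(\phi)$ over rules satisfying (E), (N), and \SM{k}, and let $\rho^{\rm an}(k)$ be the supremum over those that are also anonymous. The main result of~\cite{DM2026} gives $\rho(2)=0$. All our asymptotic estimates are uniform in $n$, and their implied constants are absolute.

\paragraph{Counterfactual order and degree.}
For $Y\subseteq X$ let $v_Y(S,x)=v(S,x)\one{x\in Y}$. A rule has \emph{counterfactual order at most $d$} if there are functions $\psi_{r,Y}:\V\to\mathbb R^N$ such that
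\begin{equation}\label{eq:order}
(\forall v\in\V)\,(\forall r\in X)\qquad
\phi(v,r)=\sum_{Y\subseteq X\setminus\{r\},\ |Y|\le d}\psi_{r,Y}\bigl(v_{Y\cup\{r\}}\bigr).
\end{equation}
Order $0$ is the counterfactual independence of~\cite{DM2026}, and every rule has order at most $m-1$.

To verify \SM{k} we use a second notion. A function $f:\V\to\mathbb R$ has \emph{degree at most $D$} if, on every star, $I\mapsto f(w_I)$ is a polynomial of degree at most $D$ in the indicator vector of $I$. Each entry of $w_I$ depends on at most one coordinate of that vector. Hence an arbitrary function of $D$ entries has degree at most $D$. Degree bounds add under products and are preserved by linear combinations and integrals. If every $\phi_i(\cdot,r)$ has degree at most $k-1$, then \SM{k} holds with equality.

\subsection*{Results}
Our first result locates the order at which the impossibility ends, and gives the asymptotically exact welfare well below that order.

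\begin{theorem}\label{thm:general}
Suppose $m\ge2$ and $k\ge2$.
\begin{enumerate}
\item If $k<2+\sqrt{(m-1)/2}$, then no rule satisfies \textnormal{(E)}, \textnormal{(N)}, \SM{k}, and \textnormal{(IC)}. Moreover,
\[
\rho(k)\le\frac{(k-2)^2}{m-1-(k-2)^2}<1.
\]
\item If $k\ge4\sqrt m+6$, then some rule satisfies \textnormal{(E)}, \textnormal{(N)}, \SM{k}, and \textnormal{(IC)}.
\item If $m\to\infty$ and $3\le k=o(\sqrt m)$, then $\rho(k)=(1+o(1))(k-2)^2/m$.
\end{enumerate}
\end{theorem}

Thus pairwise comparisons ($k=3$) already restore a positive guarantee, of about $1/m$, and the guarantee then grows quadratically in the number of alternatives compared. The proof uses three lemmas. The first extends Theorem~1(2) of~\cite{DM2026}, which is the case $k=2$.

\begin{lemma}\label{lem:order}
A rule satisfying \textnormal{(E)} and \SM{k} satisfies \SM{k} with equality, satisfies \SM{k+1}, and has counterfactual order at most $k-2$.
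\end{lemma}
\begin{proof}
By (E), the coordinates of the left side of \SM{k} add up to $\sum_I(-1)^{k-|I|}w_I(N,r)$. This is zero, because $w_I(N,r)$ depends on at most one of the $k\ge2$ indices. The coordinates are nonpositive, so they all vanish. The alternating sum of a star of size $k+1$ is the difference of the alternating sums of the stars $(w_{k+1};w_1\vee w_{k+1},\ldots,w_k\vee w_{k+1})$ and $(u;w_1,\ldots,w_k)$, so it vanishes as well.

By M\"obius inversion,
\[
\phi(v,r)=\sum_{T\subseteq X}\mu_T,\qquad
\mu_T=\sum_{Y\subseteq T}(-1)^{|T\setminus Y|}\phi(v_Y,r),
\]
and $\mu_T$ depends only on $v_T$ and $r$. If $r\notin T$, every term of $\mu_T$ is zero by (E) and nonnegativity. If $T$ contains distinct elements $x_1,\ldots,x_k$, group the terms by $U=Y\setminus\{x_1,\ldots,x_k\}$. Up to sign, each group is the alternating sum of the star $(v_U;v_{U\cup\{x_1\}},\ldots,v_{U\cup\{x_k\}})$, so $\mu_T=0$. The remaining sets contain $r$ and at most $k-2$ other constructions.
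\end{proof}

Let $T_d$ denote the Chebyshev polynomial, $T_d(\cos\theta)=\cos d\theta$.

\begin{lemma}\label{lem:cheb}
For every $d\ge1$ there are a polynomial $p$ of degree $d$ and a number $\beta$ with $\tanh^2(d/\sqrt m)\le\beta<1$ such that $p(0)=0$ and
\[
(\forall y\in[0,m])\qquad \beta\min\{y,1\}\le p(y)\le1.
\]
\end{lemma}
\begin{proof}
Put $\tau=T_d\bigl(\frac{m+1}{m-1}\bigr)=\cosh\bigl(2d\operatorname{artanh}(m^{-1/2})\bigr)$ and
\[
p(y)=\frac{\tau-T_d\bigl(\frac{m+1-2y}{m-1}\bigr)}{\tau+1},\qquad
\beta=\frac{\tau-1}{\tau+1}=\tanh^2\bigl(d\operatorname{artanh}(m^{-1/2})\bigr).
\]
For $y\in[1,m]$ the argument of $T_d$ lies in $[-1,1]$, so $\beta\le p(y)\le1$. Since $T_d$ is increasing and convex on $[1,\infty)$, the polynomial $p$ is increasing and concave on $[0,1]$, with $p(0)=0$ and $p(1)=\beta$.
\end{proof}

The third lemma turns polynomials into credit rules. For a level $t>0$, let $v^t=\one{v>t}\in\V$ and define
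\[
z_{i,x}(t)=\Sh_i\bigl(v^t(\cdot,x)\bigr),\qquad
Z_i(t)=\sum_{x\in X}z_{i,x}(t),\qquad
J(t)=\sum_{i\in N}Z_i(t).
\]
These quantities are nonnegative and, as functions of $v$, have degree at most $1$. We have $\sum_i z_{i,x}(t)=\one{W_x>t}$, so $J(t)$ counts the constructions with welfare above $t$. If $i$ is influential, then $Z_i$ is positive on some open subinterval of $(0,W^*)$. Otherwise $Z_i$ is identically zero.

The rule below withholds part of the realized Shapley value at level $t$ and pays it out according to contributions to all constructions at a random level $\xi t$.

\begin{lemma}\label{lem:pool}
Let $\xi$ be a positive random variable. For each $i\in N$, let $Q_i(s)$ be a fixed polynomial of degree at most $d$ evaluated at $Z_0(s),\ldots,Z_n(s)$. Suppose that, for all $v$ and $s$, we have $Q_i(s)\ge0$ and $Q(s):=\sum_iQ_i(s)\le1$, and that $Q_i(s)=0$ whenever $Z_i(s)=0$. Then
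\begin{equation}\label{eq:pool}
\phi_i(v,r)=\int_0^{W_r}\E\Bigl[\bigl(1-Q(\xi t)\bigr)z_{i,r}(t)+Q_i(\xi t)\Bigr]\,dt
\end{equation}
is a continuous credit rule satisfying \textnormal{(E)}, \textnormal{(N)}, and \SM{d+2}. If $W_r<W_{r^*}=W^*$, then
\begin{equation}\label{eq:gain}
\phi_i(v,r^*)-\phi_i(v,r)\ge\int_0^\infty K(s)Q_i(s)\,ds-\int_0^{W_r}\E\bigl[1-Q(\xi t)\bigr]z_{i,r}(t)\,dt,
\end{equation}
where $K(s)=\E\bigl[\xi^{-1}\one{W_r<s/\xi<W^*}\bigr]$. If $\xi$ has a density $f$, then $K(s)=\int_{W_r}^{W^*}f(s/t)\,dt/t$.
\end{lemma}
\begin{proof}
For $t<W_r$ the brackets in \eqref{eq:pool} are nonnegative and sum over $i$ to $1$, and they vanish for a player who is not influential. This gives (E) and (N). We may integrate over all $t>0$ if we replace the bracket by
\[
\bigl(1-Q(\xi t)\bigr)z_{i,r}(t)+\one{W_r>t}Q_i(\xi t).
\]
This expression has degree at most $d+1$, which gives \SM{d+2}. It lies in $[0,1]$, vanishes for $t\ge W_r$, and is locally constant in $v$ unless $t$ or $\xi t$ is an entry of $v$. Continuity follows by dominated convergence. For \eqref{eq:gain}, discard the nonnegative term involving $z_{i,r^*}$ and substitute $s=\xi t$ in $\E\int_{W_r}^{W^*}Q_i(\xi t)\,dt$.
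\end{proof}

All our negative results use one family of instances. For disjoint $A,B\subseteq X$ and positive weights $\omega_x$, define
\begin{equation}\label{eq:instances}
v^{A,B}(S,x)=\omega_x\bigl(\one{x\in A,\ 0\in S}+\one{x\in B,\ 1\in S}\bigr).
\end{equation}
Under (E) and (N), players $0$ and $1$ receive all the credit in these instances.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Write $d=k-2$.

For (1), let $\phi$ satisfy (E), (N), and \SM{k}. By Lemma~\ref{lem:order} it has order at most $d$. Put $\eta=d^2/(m-1)<1/2$ and fix $\delta$ with $\eta/(1-\eta)<\delta<1$. In \eqref{eq:instances}, give weight $\delta$ to the elements of $A$ and weight $1$ to those of $B$. For $r\in X$ and $U\subseteq X\setminus\{r\}$, define
\[
f_r^0(U)=\phi_0\bigl(v^{U,\{r\}},r\bigr),\qquad
f_r^1(U)=\delta^{-1}\phi_1\bigl(v^{\{r\},U},r\bigr).
\]
Let $f$ be either function. It takes values in $[0,1]$ by (E), and $f(\varnothing)=0$ by (N). By \eqref{eq:order}, it is a polynomial of degree at most $d$ in the indicator vector of $U$. Include each element in $U$ independently with probability $q$. Then $P(q)=\E f(U)$ is a polynomial of degree at most $d$ mapping $[0,1]$ into $[0,1]$. Markov's inequality~\cite{Cheney1966} states that such a polynomial has $|P'|\le d^2$ on $[0,1]$. Hence
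\[
\sum_{x\ne r}f(\{x\})=P'(0)\le d^2.
\]
Averaging over ordered pairs, we find $x\ne y$ with $f_y^0(\{x\})+\delta f_x^1(\{y\})\le(1+\delta)\eta$. For $v=v^{\{x\},\{y\}}$ this gives
\[
\phi_0(v,x)-\phi_0(v,y)=\delta-\delta f_x^1(\{y\})-f_y^0(\{x\})\ge\delta-(1+\delta)\eta>0.
\]
Every other construction pays zero. So the creator is influential, her only best response is $x$, and $W_x/W^*=\delta$. Letting $\delta$ decrease to $\eta/(1-\eta)$ proves (1).

For (2), take $p$ from Lemma~\ref{lem:cheb} with degree $D=\lceil\frac43\sqrt m\,\rceil$, so that $\beta\ge\tanh^2(4/3)>3/4$. Let $h(y)=p(y)/y$, a polynomial that is nonnegative on $[0,m]$. Put $\sigma_{i,x}=\Sh_i(v(\cdot,x))/W_x$ if $W_x>0$, and $\sigma_{i,x}=0$ otherwise. Define
\[
a=\sum_{x\in X}\sigma_{0,x},\qquad
b=\sum_{x\in X}\sum_{i\ne0}\sigma_{i,x},\qquad
c_r=|\{x:W_x>W_r\}|.
\]
Then $a+b\le m$ is the number of constructions of positive welfare. We mix a rule that favors the creator with one that favors the others:
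\begin{align*}
\phi_i^+(v,r)&=\bigl(1-p(a)\bigr)\Sh_i(v(\cdot,r))+\one{i=0}\,W_r\,p(a),\\
\phi_i^-(v,r)&=\bigl(1-p(b)\bigr)\Sh_i(v(\cdot,r))+\one{i\ne0}\,W_r\,h(b)\sum_{x\in X}\sigma_{i,x},\\
\phi(v,r)&=\bigl(1-p(c_r)\bigr)\phi^+(v,r)+p(c_r)\,\phi^-(v,r).
\end{align*}
Both $\phi^+$ and $\phi^-$ are nonnegative and satisfy (E) and (N), and hence so does $\phi$. Each $\sigma_{i,x}$ has degree at most $2$, so $\phi^\pm$ have degree at most $2D+1$. Expanding $p(c_r)$ gives terms that each depend on $W_r$ and at most $D$ further entries. Thus $\phi$ has degree at most $3D+2<4\sqrt m+5\le k-1$, and \SM{k} holds.

Suppose the creator is influential, so that $a>0$, and let $W_r<W_{r^*}=W^*$. Since $c_{r^*}=0$, her share at $r^*$ is
\[
s^*:=\phi_0(v,r^*)/W^*=1-(1-\sigma_{0,r^*})\bigl(1-p(a)\bigr)\ge p(a)>0.
\]
If $W_r=0$, she strictly prefers $r^*$. Otherwise $a+b\ge2$. Write $\sigma=\sigma_{0,r}$ and $q=p(c_r)\ge3/4$. Her share at $r$ is
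\[
s:=\phi_0(v,r)/W_r=(1-q)\bigl[\sigma+(1-\sigma)p(a)\bigr]+q\sigma\bigl(1-p(b)\bigr).
\]
If $b\ge1$, then $p(b)\ge3/4$. Using $\sigma\le\min\{a,1\}\le\frac43p(a)$, we get
\[
s\le\sigma\bigl(1-q\,p(b)\bigr)+(1-q)p(a)\le\tfrac7{16}\sigma+\tfrac14p(a)\le\tfrac56p(a)\le s^*.
\]
If $b<1$, then $a>1$ and $p(a)\ge3/4$. Using $1-\sigma_{0,r^*}\le b$, we get
\[
1-s^*\le\tfrac14b\le\tfrac9{16}b\le q\,p(b)\le1-s.
\]
In both cases $\phi_0(v,r)\le s^*W_r<s^*W^*=\phi_0(v,r^*)$. This proves (IC).

For (3), the upper bound follows from (1). For the lower bound, take $p$ and $\beta$ from Lemma~\ref{lem:cheb} with degree $d$, and set
\[
\lambda=\frac{\beta}{1+e/\ln(1/\beta)},\qquad L=\ln(1/\lambda).
\]
Since $\lambda<\beta$, we have $L/((L+e)\lambda)\ge1/\beta$. Apply Lemma~\ref{lem:pool} with $Q_0=p(Z_0)$ and $Q_i=0$ for $i\ne0$. Let $\xi$ equal $\lambda$ with probability $L/(L+e)$, and otherwise be exponentially distributed with mean $\lambda$. Suppose the creator is influential and $W_r\le\lambda W^*$. Then
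\[
K(s)=\frac{L}{(L+e)\lambda}\one{\lambda W_r<s<\lambda W^*}
+\frac{e}{(L+e)\lambda}\int_{W_r}^{W^*}e^{-s/(\lambda t)}\,\frac{dt}t.
\]
The second term is positive for all $s>0$. For $\lambda W_r<s<W_r$, the first term is at least $1/\beta$. For $0<s\le\lambda W_r$, the integral exceeds $e^{-1}\ln(W^*/W_r)\ge L/e$. Hence $K>1/\beta$ throughout $(0,W_r)$. Also $z_{0,r}\le\min\{Z_0,1\}\le Q_0/\beta$. By \eqref{eq:gain},
\[
\phi_0(v,r^*)-\phi_0(v,r)\ge\int_0^\infty\bigl(K(s)-\beta^{-1}\one{s<W_r}\bigr)Q_0(s)\,ds>0,
\]
because $Q_0$ is positive on an interval. So $r$ is not a best response, and $\rho(k)\ge\lambda$. When $d=o(\sqrt m)$, the formula for $\beta$ gives $\beta=(1+o(1))d^2/m\to0$, and therefore $\lambda=(1+o(1))d^2/m$.
\end{proof}

We have not determined the constant in the threshold, which Theorem~\ref{thm:general} places asymptotically between $\sqrt{m/2}$ and $4\sqrt m$. We also do not claim that the rule in part (2) satisfies (S).

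\paragraph{Continuous and anonymous credit.}
The rule in Theorem~\ref{thm:general}(2) singles out the creator, and it reacts abruptly when one construction overtakes another. Giving up either feature moves the threshold from $\Theta(\sqrt m)$ to exactly $m+1$.

\begin{theorem}\label{thm:regular}
Suppose $m\ge2$ and $k\ge2$.
\begin{enumerate}
\item If $k\le m$, then no continuous rule and no anonymous rule satisfies \textnormal{(E)}, \textnormal{(N)}, \SM{k}, and \textnormal{(IC)}.
\item If $k\ge m+1$, then these four axioms hold for a rule that is both continuous and anonymous.
\item There are absolute constants $c,C>0$ such that, for $3\le k\le m$,
\[
e^{-C(k-2)^2/m}\le1-\rho^{\rm an}(k)\le e^{-c(k-2)^2/m}.
\]
The bound on the right is achieved by a continuous anonymous rule.
\end{enumerate}
\end{theorem}

For comparison, the equal division rule of~\cite[Observation~1]{DM2026} is anonymous and discontinuous. By part (1), it violates \SM{k} for every $k\le m$.

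Part (3) uses the following theorem of Buhrman, Cleve, de Wolf, and Zalka~\cite{BCWZ1999}; see also~\cite[Theorem~1 and Section~2.2]{deWolf2008}.
\begin{quote}
$(\ast)$ For $M\ge2$ and $2^{-M}\le\gamma\le1/3$, the least degree of a real polynomial $P$ with $|P(0)-1|\le\gamma$ and $|P(j)|\le\gamma$ for $j=1,\ldots,M$ is $\Theta\bigl(\sqrt{M\ln(1/\gamma)}\bigr)$.
\end{quote}
For $\alpha>0$, call a polynomial $g$ an \emph{$\alpha$-peak} if $g(0)=1$ and $0\le g(j)\le1/(1+\alpha j)$ for $j=1,\ldots,m$. An $\alpha$-peak is also an $\alpha'$-peak for $0<\alpha'<\alpha$.

\begin{lemma}\label{lem:peak}
For every $d\ge1$ there is a $d^2/(4m)$-peak of degree at most $d$. There are absolute constants $c_0,C_0>0$ such that, for $C_0\sqrt m\le d\le m$, there is an $e^{c_0d^2/m}$-peak of degree at most $d$.
\end{lemma}
\begin{proof}
Let $\theta=\pi/(2d+2)$ and $\alpha=\cot^2\theta/m$. Since $\tan\theta\le4\theta/\pi$, we have $\alpha\ge d^2/(4m)$. The polynomial $R(y)=\frac12\bigl(1-T_{d+1}(1-2y)\bigr)$ maps $[0,1]$ into $[0,1]$, with $R(0)=0$ and $R(\sin^2\theta)=1$. As $(1+\alpha m)\sin^2\theta=1$, the quotient
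\[
g(y)=\frac{R\bigl((1+\alpha y)\sin^2\theta\bigr)}{1+\alpha y}
\]
is an $\alpha$-peak of degree $d$. In particular, there is a $1$-peak $g_0$ of degree at most $\lceil2\sqrt m\,\rceil\le3\sqrt m$.

For the second claim, put $\gamma=e^{-c_0d^2/m}$. Choose $c_0\le\ln2$ small and then $C_0\ge6$ large. We then have $2^{-m}\le\gamma\le1/3$, and $(\ast)$ with $M=m$ gives a polynomial $P$ of degree at most $d/4$. The polynomial $g_0\cdot(P/P(0))^2$ has degree at most $d$ and equals $1$ at $0$. At $j=1,\ldots,m$ it is nonnegative and at most
\[
\frac1{1+j}\Bigl(\frac\gamma{1-\gamma}\Bigr)^2\le\frac\gamma{1+j}\le\frac1{1+j/\gamma}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regular}]
Again write $d=k-2$.

For (1), let $\phi$ satisfy (E) and (N) and have order at most $d\le m-2$. The idea is to extrapolate to the instance in which every construction is worthless, where nullity for player $0$ and nullity for player $1$ give conflicting answers.

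Let the weights $\omega$ in \eqref{eq:instances} have a finitely supported distribution on $(0,1]^X$, to be chosen later. Independently, draw disjoint sets $A,B$ uniformly with $|A|=j$ and $|B|=l$, and let $v=v^{A,B}$. Draw $x$ uniformly from $A$ if $j\ge1$, and $y$ uniformly from $B$ if $l\ge1$. Define
\[
F(j,l)=\E\,\phi_1(v,x)\quad(j\ge1),\qquad G(j,l)=\E\,\phi_0(v,y)\quad(l\ge1).
\]
Both functions agree on their domains with polynomials in $(j,l)$ of total degree at most $d$. To see this for $F$, condition on $x$ and $\omega$. A term of \eqref{eq:order} then depends only on which elements of $Y$ lie in $A$ and which lie in $B$. A prescribed pattern with $\mu$ elements in $A$ and $\nu$ in $B$ has probability
\[
\frac{(j-1)_\mu\,(l)_\nu\,(m-j-l)_{|Y|-\mu-\nu}}{(m-1)_{|Y|}},
\]
where $(\cdot)_\mu$ is the falling factorial. This has degree at most $|Y|\le d$. The argument for $G$ is the same. We use $F$ and $G$ for these polynomials from now on.

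By (N), $F(j,0)=0$ for $j=1,\ldots,m$. Since $d<m$, it follows that $F(0,0)=0$, and likewise $G(0,0)=0$. Thus $H=1-F-G$ satisfies $H(0,0)=1$. On the triangle $\mathcal T=\{(j,l)\in\mathbb Z^2:j,l\ge1,\ j+l\le m\}$ we have
\[
H(j,l)=\E\bigl[1-\phi_1(v,x)-\phi_0(v,y)\bigr].
\]
Let $\partial_1,\partial_2$ be the forward differences in $j$ and $l$. Newton's expansion around $(1,1)$ involves only points of $\mathcal T$, because $d+2\le m$. It gives
\begin{equation}\label{eq:newton}
1=H(0,0)=\sum_{\mu+\nu\le d}(-1)^{\mu+\nu}\,\partial_1^\mu\partial_2^\nu H(1,1)\le m^22^m\max_{\mathcal T}|H|.
\end{equation}

Suppose first that $\phi$ is continuous and satisfies (IC). Take all weights equal to $1$, and let $A$ and $B$ be nonempty. Raising the weight of any one element of $A\cup B$ makes it the creator's only best response. By continuity, it is still a best response when its weight returns to $1$. Hence $\phi_0(v,y)=\phi_0(v,x)=1-\phi_1(v,x)$. So $H$ vanishes on $\mathcal T$, contradicting \eqref{eq:newton}.

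Suppose instead that $\phi$ is anonymous and $\rho_0(\phi)>1-\varepsilon$, where $0<\varepsilon<1$. Then also $\rho_1(\phi)>1-\varepsilon$. Let $M=\lceil\varepsilon^{-1/2}\rceil$, and take the weights independent and uniform on
\[
\{1,\ 1-\varepsilon,\ \ldots,\ (1-\varepsilon)^{M-1}\}.
\]
Fix $(j,l)\in\mathcal T$. Each element of $A\cup B$ ties with the largest of the other weights in $A\cup B$ with probability $1/M$. So, with probability at least $1-(j+l)/M$, the largest weight in $A\cup B$ is attained at a single construction $x^*$. On this event every other construction has welfare at most $(1-\varepsilon)W^*$, and $x^*$ is the best response of both players $0$ and $1$. Therefore each of
\[
\phi_1(v,x)+\phi_0(v,y)\qquad\text{and}\qquad\phi_0(v,x)+\phi_1(v,y)
\]
is at most $\phi_0(v,x^*)+\phi_1(v,x^*)\le1$. Their sum is $\omega_x+\omega_y\ge2-2M\varepsilon$. It follows that
\[
0\le1-\phi_1(v,x)-\phi_0(v,y)\le2M\varepsilon\le4\sqrt\varepsilon.
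\]
Off the event, the middle expression lies in $[-1,1]$. Consequently,
\begin{equation}\label{eq:small}
(\forall(j,l)\in\mathcal T)\qquad|H(j,l)|\le(4+j+l)\sqrt\varepsilon\le3(j+l)\sqrt\varepsilon.
\end{equation}
Together with \eqref{eq:newton}, this yields
\begin{equation}\label{eq:crude}
\sqrt\varepsilon\ge\frac1{3m^32^m}.
\end{equation}
Under (IC), $\varepsilon$ could be arbitrarily small. This proves (1).

For (2), let $\xi$ be uniform on $(0,1)$ and define
\[
\phi_i(v,r)=\int_0^{W_r}\E\Bigl[\Bigl(1-\frac{J(\xi t)}m\Bigr)\frac{Z_i(t)}{J(t)}+\frac{Z_i(\xi t)}m\Bigr]\,dt.
\]
Here $J(t)\ge1$ on the range of integration. The rule is anonymous, and nonnegativity, (E), (N), and continuity follow as in Lemma~\ref{lem:pool}. The integrand does not depend on $r$. If $i$ is influential, then $\E Z_i(\xi t)>0$ for all $t$ close enough to $W^*$. Thus $W_r<W_{r^*}=W^*$ implies $\phi_i(v,r)<\phi_i(v,r^*)$, which gives (IC).

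It remains to bound the degree. The term $\one{W_r>t}Z_i(\xi t)$ has degree at most $2\le m$. The rest of the bracket, extended by zero to $t\ge W_r$, is the sum over $x\in X$ of
\[
\one{W_r>t}\,z_{i,x}(t)\,\frac{1-J(\xi t)/m}{J(t)}.
\]
If $z_{i,x}(t)\ne0$, then $W_x>t>\xi t$. So in this term we may replace $J(s)$ by $1+|\{y\ne x:W_y>s\}|$ for $s\in\{t,\xi t\}$, and we may delete the indicator when $x=r$. The term becomes $z_{i,x}(t)$ times a function of the $m-1$ entries $W_y$ with $y\ne x$. Its degree is at most $m$, so \SM{k} holds for all $k\ge m+1$.

For the left inequality in (3), keep $\varepsilon$ and $H$ from the anonymous case of (1). We claim that
\begin{equation}\label{eq:claim}
\ln(1/\varepsilon)=O(1+d^2/m).
\end{equation}
By \eqref{eq:crude}, we may assume $m\ge4$, and clearly we may assume $6\sqrt\varepsilon\le1/3$. Put $m'=\lfloor m/2\rfloor$ and let $g_0$ be a $1$-peak of degree at most $3\sqrt m$. The polynomial $H(j,j)g_0(j)$ has degree at most $d+3\sqrt m$ and equals $1$ at $j=0$. By \eqref{eq:small}, its absolute value is at most $6\sqrt\varepsilon$ at $j=1,\ldots,m'$. Applying $(\ast)$ with $\gamma=\max\{6\sqrt\varepsilon,2^{-m'}\}$ gives $\ln(1/\gamma)=O(1+d^2/m)$. If $\gamma=6\sqrt\varepsilon$, this is \eqref{eq:claim}. If $\gamma=2^{-m'}$, it says that $m=O(1+d^2/m)$, and \eqref{eq:claim} follows from \eqref{eq:crude}.

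When $d^2>(m-1)/3$, estimate \eqref{eq:claim} gives $-\ln(1-\rho^{\rm an}(k))=O(d^2/m)$. When $d^2\le(m-1)/3$, Theorem~\ref{thm:general}(1) gives $\rho^{\rm an}(k)\le3d^2/(2(m-1))\le1/2$, and the same conclusion holds.

For the right inequality in (3), let $g$ be an $\alpha$-peak of degree at most $d$, and let $h$ be the polynomial $(1-g(y))/y$. Apply Lemma~\ref{lem:pool} with $Q_i=h(J)Z_i$ and with $\xi$ supported in $(0,1)$. The hypotheses hold because $Q=1-g(J)$ and $h(j)\ge\alpha/(1+\alpha j)$ for $j=1,\ldots,m$. The resulting rule is continuous and anonymous. Since $J(\xi t)\ge J(t)$,
\[
\E\bigl[1-Q(\xi t)\bigr]z_{i,r}(t)\le\frac{Z_i(t)}{1+\alpha J(t)}\le\frac{Q_i(t)}\alpha.
\]
For an influential player, $Q_i$ is positive on a subinterval of $(0,W^*)$. By \eqref{eq:gain}, a construction $r$ with $W_r<W^*$ is therefore not her best response, provided that
\begin{equation}\label{eq:kernel}
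K>0\text{ on }(0,W^*)\qquad\text{and}\qquad K>1/\alpha\text{ on }(0,W_r).
\end{equation}

If $d\ge C_0\sqrt m$, take $\alpha=e^{c_0d^2/m}$ from Lemma~\ref{lem:peak} and let $\xi$ be uniform on $(0,1)$. Then $K(s)=\ln(W^*/\max\{s,W_r\})$ on $(0,W^*)$, so \eqref{eq:kernel} holds whenever $W_r<e^{-1/\alpha}W^*$. Hence
\[
1-\rho_0(\phi)\le1-e^{-1/\alpha}\le e^{-c_0d^2/m}.
\]
If $d<C_0\sqrt m$, take $\alpha=\min\{1,d^2/(4m)\}=\Omega(d^2/m)$. Let the law of $\xi$ be the average of the uniform laws on $(0,1)$ and $(0,\alpha/2)$. Its density is positive on $(0,1)$ and at least $1/\alpha$ on $(0,\alpha/2)$. The first condition in \eqref{eq:kernel} follows. If $W_r<\alpha W^*/(2e)$ and $0<s<W_r$, then
\[
K(s)\ge\frac1\alpha\int_{2W_r/\alpha}^{W^*}\frac{dt}t>\frac1\alpha.
\]
Hence $\rho_0(\phi)\ge\alpha/(2e)$, and $1-\rho_0(\phi)\le e^{-\rho_0(\phi)}\le e^{-\Omega(d^2/m)}$.
\end{proof}

\paragraph{Without lattice axioms.}
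The negative results used \SM{k} only through the decomposition \eqref{eq:order}, and our rules admit that decomposition by Lemma~\ref{lem:order}. The theorems can therefore be read purely as statements about how many alternatives must be compared at once.

\begin{corollary}
Suppose $m\ge2$. Among rules satisfying \textnormal{(E)}, \textnormal{(N)}, and \textnormal{(IC)}, the least possible counterfactual order is $\Theta(\sqrt m)$. Among those that are continuous, and among those that are anonymous, it is exactly $m-1$.
\end{corollary}
\begin{proof}
The proof of Theorem~\ref{thm:general}(1) excludes every order below $\sqrt{(m-1)/2}$, and the proof of Theorem~\ref{thm:regular}(1) excludes every order up to $m-2$. The matching rules are those of Theorems~\ref{thm:general}(2) and~\ref{thm:regular}(2).
\end{proof}

For example, consider a referee who reads the realized construction, inspects at most $d$ alternatives chosen adaptively and at random, and then awards credit. Splitting her expected award according to the set she inspects shows that it has counterfactual order at most $d$. If her expected award is to satisfy (E), (N), and (IC) and be continuous or anonymous, she must sometimes inspect every alternative.

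\end{document}
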